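# A $\mu^{-3/2}$ Lower Bound for Locating the Minimizer When the Conjugate Gradient Safeguard Is Inactive

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng and Shi safeguard the three-term Hestenes–Stiefel (HS) and Polak–Ribière–Polyak (PRP) methods by keeping the denominator of $\beta_k$ above $\mu\|d_{k-1}\|\|y_{k-1}\|$. We study the convex functions on which the HS denominator obeys this bound for every step. They include all functions whose Hessian is positive definite with condition number at most $\mu^{-2}$ at each point. On the quadratics in this class, both methods have linear rate $1-\Omega(\mu)$ under exact line search. We prove that on the whole class, in high dimension, no choice of $\beta_k$ and no line search guarantees a rate better than $1-O(\mu^{3/2})$ for the distance to the minimizer. The bound extends to randomized methods that inspect a whole subspace of bounded dimension in each iteration. A deterministic method that searches three-dimensional subspaces attains it up to one logarithmic factor.

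## 1. Introduction

Conjugate gradient methods store only a few vectors, and on convex quadratics their iteration count grows with the square root of the condition number. It is natural to ask on which other problems this speed can be guaranteed. For the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$

write $g=\nabla f$, $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. The three-term methods of Zhang, Zhou and Li [2,3] take $x_{k+1}=x_k+\alpha_kd_k$, with $d_0=-g_0$ and

$$d_k=-g_k+\beta_kd_{k-1}-\frac{g_k^Td_{k-1}}{D_k}\,y_{k-1},\qquad \beta_k=\frac{g_k^Ty_{k-1}}{D_k}.\tag{2}$$

Here $D_k=\|g_{k-1}\|^2$ for PRP and $D_k=d_{k-1}^Ty_{k-1}$ for HS. Zheng and Shi [1] obtained the ZPRP and ZHS methods by using instead

$$\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ \|g_{k-1}\|^2\},\qquad \max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ d_{k-1}^Ty_{k-1}\}.\tag{3}$$

They proved global convergence under Wolfe and Armijo-type line searches, without a rate.

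Formula (3) singles out a class of problems. The ZHS safeguard is inactive for every possible step exactly when

$$(g(x)-g(u))^T(x-u)\ge\mu\|g(x)-g(u)\|\,\|x-u\|\qquad\text{for all }x,u.\tag{4}$$

Such maps are called $\mu$-monotone. They go back to Sobolevskii, and Kovalev, Maldonado and Wu studied their geometry [4–6]. Condition (4) limits the condition number of the Hessian at each point, but lets its size vary from point to point.

A strictly convex quadratic satisfying (4) has condition number at most $4/\mu^2$. With exact line search, ZPRP and ZHS then coincide with the linear conjugate gradient method and have rate $1-\Omega(\mu)$. This order is optimal for quadratics [7]. The strongest improvement of [1] in terms of $\mu$ would extend this rate to all functions satisfying (4).

The published bounds known to us leave a gap. Quadratics force $\mu^{-1}\log(1/\epsilon)$ iterations to reduce the distance to the minimizer by a factor $\epsilon$. The normalized gradient method of Shor and Goffin [8,9] needs $O(\mu^{-2}\log(1/\epsilon))$ iterations. Das Gupta et al. [10] gave slow examples for two specific conjugate gradient formulas under global curvature bounds. Guille-Escuret et al. [11] ruled out acceleration on a class that contains nonconvex functions. Lobanov [12] gave a lower bound for a different class, in which curvature is controlled by function values.

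We prove a lower bound of order $\mu^{-3/2}\log(1/\epsilon)$ in high dimension. We also show that the exponent $3/2$ is sharp once three-dimensional searches are allowed. For a pointwise condition number $\kappa$, the usual $\kappa^{1/2}$ is therefore replaced by $\kappa^{3/4}$.

Several tools come from earlier work. Hiding coordinates behind shifted affine functions is due to Nemirovski [13], and smoothed versions appear in [12,14]. Random rotations are used as in [15]. Our algorithm uses the cuts of the level method [16], and its repeated averaging resembles the diffusion argument in the overhang problem [17].

Section 2 describes the class. Section 3 constructs the hard function, Section 4 extends the bound to general methods, and Section 5 gives the upper bound.

## 2. The Problem Class and Its Properties

Throughout, $C$ denotes an absolute constant whose value may change.

**Assumption 1.**

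(i) The function $f$ is convex and continuously differentiable. It has a unique minimizer $x^*$, with value $f^*$, and $\|x_0-x^*\|\le R$.

(ii) Inequality (4) holds with $0<\mu<1$.

A *$Q$-dimensional search method* is given $x_0,R,\mu$. In each iteration it chooses an affine subspace of dimension at most $Q$ and receives $f$ and $g$ at all its points. Its choices and its output are measurable functions of past information and, possibly, of a random seed. Any line search, including an exact one, is one iteration with $Q=1$.

**Lemma 1.** *If $f\in C^2$ and $\nabla^2f(x)$ is positive definite with condition number at most $\mu^{-2}$ for every $x$, then (4) holds.*

**Proof of Lemma 1.** Put $s=x-u$. Then $g(x)-g(u)=Hs$, where $H$ is an average of Hessians. Since $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave, $H$ has condition number at most $\mu^{-2}$. Multiply the inequalities $s^THs\ge\lambda_{\min}(H)\|s\|^2$ and $s^THs\ge\|Hs\|^2/\lambda_{\max}(H)$. ☐

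The next two lemmas are quantitative versions of the roundness of sections studied in [5]. They are used only in Section 5.

**Lemma 2.** *Under Assumption 1,*

$$f\Big(\frac{x+u}2+s\Big)\le f(x)+g(u)^T\Big(\frac{u-x}2+s\Big)\qquad\text{if }\|s\|\le\frac\mu6\|x-u\|,\tag{5}$$

$$f(u+s)+f(u-s)\le f(u+v)+f(u-v)\qquad\text{if }\|s\|\le\frac\mu6\|v\|.\tag{6}$$

**Proof of Lemma 2.** Let $E(z)=f(u+z)-g(u)^Tz$ and $z=(x-u)/2+s$. Then $\mu\|z\|\ge2\|s\|$. Convexity and (4) give

$$E(x-u)-E(z)\ge\nabla E(z)^T(z-2s)\ge\|\nabla E(z)\|(\mu\|z\|-2\|s\|)\ge0,$$

which is (5). Averaging (5) over $x=u\pm v$ gives $f(u+s)\le\frac12(f(u+v)+f(u-v))+g(u)^Ts$. Add the same inequality for $-s$ to obtain (6). ☐

**Lemma 3.** *Let Assumption 1 hold, and let $M\le6/\mu$ be a positive integer. If $f\le f^*+\Delta$ on $[c-v,c+v]$, then $f\le f^*+2^{M^2}\Delta$ on the ball $B(c,\mu M\|v\|/24)$.*

**Proof of Lemma 3.** Fix a unit vector $e$, put $\ell=\mu\|v\|/(12M)$, and define

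$$x_i^j=c+\frac iMv+\frac{j\ell}{2M^2}(M^2-i^2)e,\qquad |i|\le M,\quad0\le j\le M^2.$$

For $|i|<M$, half the distance between $x^j_{i-1}$ and $x^j_{i+1}$ is at least $\|v\|/M-\ell M\ge\|v\|/(2M)$. Their midpoint is within $\ell$ of $x_i^{j+1}$. By (6) and $f\ge f^*$,

$$f(x_i^{j+1})-f^*\le(f(x^j_{i-1})-f^*)+(f(x^j_{i+1})-f^*).$$

The endpoints $x^j_{\pm M}$ do not move, so induction gives $f(x_i^j)\le f^*+2^j\Delta$. Take $i=0$ and $j=M^2$, and use convexity. ☐

## 3. A Hard Function for the ZPRP and ZHS Methods

We use a sequence of convex functions $h_j$, each of which delays a method for $p^2$ iterations. About $p$ of them must be passed to halve the distance to the minimizer. The main task is to join them while keeping the pointwise condition number at $O(p^4)$.

Fix integers $p\ge2$ and $J\ge1$. Let $N=Jp^2$, let $e_1,\dots,e_N\in\mathbb R^n$ be orthonormal, and write $\xi_i=e_i^Tx$. The $j$th block is $I_j=\{i:(j-1)p^2<i\le jp^2\}$. Put

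$$r_j=2^{-j/p},\qquad \bar x=\sum_{j=1}^J\frac{r_j}p\sum_{i\in I_j}e_i,\qquad \bar\xi_i=e_i^T\bar x,\qquad W=\max_{i\le N}p(\bar\xi_i-\xi_i)_+ .$$

For $0\le j\le J+1$, let $\bar x^j$ be the part of $\bar x$ in the blocks before $j$. Let $\Pi_j$ be the orthogonal projection onto the blocks after $j$, and set $u_j=(x-\bar x^j)/r_j$. Block $j$ of $\bar x$ has norm $r_j$, so

$$\|\Pi_j\bar x\|\le\sqrt p\,r_j,\qquad\|\bar x-\bar x^j\|\le pr_j,\qquad\|u_{j+m}\|\le2^m(\|u_j\|+\sqrt m).\tag{7}$$

We need a version of $\|\Pi_ju_j\|$ that ignores tiny coordinates. Let $\varsigma=r_J/(72p^3N)$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(s)=\min\{1,(|s|/\varsigma-1)_+\}$, and put

$$t_j=\frac1{r_j}\Big(2\sum_{i>jp^2}\psi(\xi_i)\Big)^{1/2},\qquad1\le j\le J.$$

Since $(|s|-2\varsigma)_+^2\le2\psi(s)\le s^2$, we have $\|\Pi_ju_j\|-1/p\le t_j\le\|\Pi_ju_j\|$.

Define $\eta$ and $\chi$ on $[0,\infty)$ by $\eta(0)=p^{-2}$, $\eta'(0)=\chi(0)=\chi'(0)=0$ and

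$$\eta''(t)=\frac1p\min\{1,(\sqrt p\,t-1)_+\},\qquad\chi''(t)=\min\Big\{1,\frac1{pt^2}+\frac1p+(t-2\sqrt p)_+\Big\}.$$

The function $\sigma(t)=\min\{1,1/(pt^2)+1/p\}$ is nonincreasing and at least $1/p$. Integration gives the following facts.

- For $t\le p^{-1/2}$, we have $\eta=p^{-2}$ and $\chi=t^2/2$.
- For $t\le2\sqrt p$, we have $\eta\le3$ and $\chi\le6$.
- For all $t$, we have $0\le\eta'\le t/p$ and $\eta\ge(1+pt^2)/(Cp^2)$. In particular, $1/\eta\le Cp^2\sigma$.
- Both $\chi''$ and $\chi'/t$ lie in $[\sigma,1]$. Also $\chi\ge t^2/(2p)$ and $\chi\ge\frac12(t-3\sqrt p)_+^2\ge t^2/4-5p$.

For $1\le j\le J$, introduce the affine functions

$$\ell_{j0}=-36,\qquad\ell_{ji}=36\Big(\frac{p(\bar\xi_i-\xi_i)}{r_j}-1\Big)+o_{ji}\quad(1\le i\le jp^2),$$

where $o_{ji}=2(jp^2-i)/p^2$ for $i\in I_j$ and $o_{ji}=0$ otherwise. We smooth their maximum with the variable width $\eta(t_j)$:

$$S_j=\min_{\lambda\in\mathbb R}\Big\{\lambda+\frac{\eta(t_j)}3\sum_is_i^3\Big\},\qquad s_i=\Big(1+\frac{\ell_{ji}-\lambda}{\eta(t_j)}\Big)_+.$$

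The optimal $\lambda$ is determined by $\sum_i s_i^2=1$, so $\lambda\ge\max_i\ell_{ji}$. Hence

$$\max_i\ell_{ji}\le S_j\le\max_i\ell_{ji}+\eta(t_j).\tag{8}$$

Any $\ell_{ji}$ that is at least $\eta(t_j)$ below the maximum can be omitted without changing $S_j$. Finally, set

$$h_j=2+S_j+\tfrac12(\|u_j\|^2-t_j^2)+\chi(t_j),\qquad h_0=\|x\|^2-5p,\qquad h_{J+1}=\|u_{J+1}\|^2.$$

Write $\sigma_j=\sigma(t_j)$ for $1\le j\le J$, and $\sigma_0=\sigma_{J+1}=1$.

**Lemma 4.** *Each $h_j$ is $C^2$ and satisfies:*

*(i) $\sigma_jI\preceq r_j^2\nabla^2h_j\preceq Cp^4\sigma_jI$.*

*(ii) $r_j\|\nabla h_j\|\le C(p+\|u_j\|)$ and $\frac14\|u_j\|^2-36-5p\le h_j\le C(1+W/r_j+\|u_j\|^2)$.*

*(iii) For $j\le J$, we have $h_j(\bar x)\le-1$. Moreover, $h_j(x)>-1$ implies $h_{j'}(x)\ge1/(4p^2)$, where $j'=\min\{j+5p,J+1\}$.*

**Proof of Lemma 4.** Parts (i) and (ii) are immediate for $j=0$ and $j=J+1$. For other $j$, we drop the index and differentiate with respect to $u$. The functions $\eta(t)$ and $\chi(t)-t^2/2$ are constant for small $t$, so both are $C^2$ in $u$.

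Let $A=\nabla^2(t^2/2)$, so that $0\preceq A\preceq I$. Since $\psi''$ is nondecreasing in $|s|$, we have $\psi'^2\le2\psi\psi''$. The Cauchy–Schwarz inequality then gives $\nabla t\nabla t^T\preceq A$ for $t>0$. Therefore

$$\nabla^2[\chi(t)]=\frac{\chi'}t(A-\nabla t\nabla t^T)+\chi''\nabla t\nabla t^T$$

lies between $\sigma A$ and $A$. Thus the Hessian of $h-S$ lies between $\sigma I$ and $I$. The same calculation gives $0\preceq\nabla^2\eta\preceq I/p$.

By the implicit function theorem, the optimal $\lambda$ is $C^1$. Put

$$\omega=1-\tfrac23\sum_is_i^3\in[0,1],\qquad v_i=\nabla\ell_i-s_i\nabla\eta,\qquad\bar v=\frac{\sum_is_iv_i}{\sum_is_i}.$$

Differentiation gives

$$\nabla S=\sum_is_i^2\nabla\ell_i+\omega\nabla\eta,\qquad\nabla^2S=\omega\nabla^2\eta+\frac2\eta\sum_is_i(v_i-\bar v)(v_i-\bar v)^T.$$

The last sum is at most $\sum_i s_iv_iv_i^T$. The vectors $\nabla\ell_i$ are orthogonal with norm at most $36p$, so

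$$0\preceq\nabla^2S\preceq\Big(\frac1p+\frac4\eta\big((36p)^2+t^2/p^2\big)\Big)I\preceq Cp^4\sigma I.$$

This proves (i). Part (ii) follows from the formula for $\nabla S$, from (8), and from the bounds on $\eta$ and $\chi$.

For (iii), let $U_j$ be the set of $x$ such that

$$p(\bar\xi_i-\xi_i)\le\frac{r_j}2\ \ (i\le jp^2),\qquad\|(I-\Pi_j)(x-\bar x)\|\le r_j,\qquad\|x-\bar x\|\le\sqrt p\,r_j.$$

For $j\ge1$ and $x\in U_j$, every $\ell_{ji}$ is at most $-16$. Also $\|(I-\Pi_j)u_j\|\le2$ and $\|\Pi_ju_j\|\le2\sqrt p$, so $\frac12(\|u_j\|^2-t_j^2)\le4$. Hence

$$h_j\le2-16+3+4+6=-1.$$

On $U_0$ we have $h_0\le-p$. Since $\bar x\in U_j$, the first claim follows.

Now suppose $h_j(x)>-1$, so that $x\notin U_j$. Then $\|x-\bar x\|\ge r_j/(2p)$, which settles the case $j'=J+1$.

In the other case $r_{j'}=r_j/32$. Suppose that $h_{j'}(x)\le1$. Then $-36\le S_{j'}\le0$, and consequently

$$p(\bar\xi_i-\xi_i)\le r_{j'}\ \ (i\le j'p^2),\qquad\|(I-\Pi_{j'})u_{j'}\|\le9,\qquad\|\Pi_{j'}u_{j'}\|\le9\sqrt p.$$

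These give $\|(I-\Pi_j)(x-\bar x)\|\le10r_{j'}$ and $\|x-\bar x\|\le20\sqrt p\,r_{j'}$. Thus $x\in U_j$, a contradiction. ☐

We now join the functions $h_j$. Let $B\ge8$ be an absolute constant, a power of two fixed below, and let $q=p(1+5\log_2B)$. Define $\Psi\in C^2$ by $\Psi(-1)=0$ and

$$\Psi'(s)=1-\big(1-(1+s)_+^q\big)_+^2.$$

Then $\Psi'=0$ for $s\le-1$, $\Psi'=1$ for $s\ge0$, and $s_+\le\Psi(s)\le(1+s)\Psi'(s)$. Treating $s\ge-1/2$ and $s<-1/2$ separately gives

$$0\le\Psi''\le4q(\Psi'+2^{-q}).\tag{9}$$

Set

$$f_{J+1}=h_{J+1},\qquad f_j=\frac{f_{j+1}}B+\Psi\Big(h_j-\frac{f_{j+1}}B\Big),\qquad f=f_0.$$

Let $\pi_j$ and $\Psi_j''$ be the values of $\Psi'$ and $\Psi''$ in this formula, with $\pi_{J+1}=1$ and $\Psi''_{J+1}=0$. Then

$$\max\{h_j,f_{j+1}/B\}\le f_j\le\pi_j(h_j+1)+(1-\pi_j)f_{j+1}/B.\tag{10}$$

Each $f_j$ is nonnegative, and it vanishes at $\bar x$ by Lemma 4(iii). Thus $\bar x$ minimizes $f$.

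By (7) and Lemma 4(ii), $h_{j+m}+1\le C8^m(1+W/r_j+\|u_j\|^2)$. By (10), $f_{j+1}/B\le\max_{m\ge1}B^{-m}(h_{j+m}+1)$. We fix $B$ so large that

$$f_{j+1}/B\le\tfrac1{20}(1+W/r_j+\|u_j\|^2).\tag{11}$$

**Lemma 5.**

*(i) If $j\le J$ and $\|u_j\|\ge20p$, then $h_j>f_{j+1}/B$. In particular, $f=h_0+\Psi(0)$ for $\|x\|\ge20p$.*

*(ii) For $1\le k\le N$, on the open set $O_k=\{x:|\xi_i|<\varsigma\text{ for all }i\ge k\}$, the function $f$ agrees with a function $f^{[k]}$ given by a fixed $C^2$ formula in $\xi_1,\dots,\xi_k$ and $\|x\|^2$.*

**Proof of Lemma 5.** (i) Here $W/r_j\le p(\|u_j\|+p)$, so the right side of (11) is at most $\|u_j\|^2/10$. Lemma 4(ii) gives $h_j\ge\|u_j\|^2/8$.

(ii) Let $k\in I_j$ and $x\in O_k$. Since $\psi(\xi_i)=0$ for $i\ge k$, the functions $h_0,\dots,h_{j-1}$ have the required form. Also $t_j=0$, so the smoothing width in $S_j$ is $p^{-2}$. For $k<i\le jp^2$,

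$$\ell_{jk}-\ell_{ji}\ge2p^{-2}-72p\varsigma/r_j\ge p^{-2}.$$

These $\ell_{ji}$ can be omitted, so $h_j$ also has the required form.

Next, $S_j\ge\ell_{jk}\ge-1$, which gives $h_j\ge1+\|u_j\|^2/2$. By (8), $W/r_j\le\max\{2,1+S_j/36\}\le2+h_j$. The right side of (11) is therefore at most $h_j/5$. Hence $f_j=h_j+\Psi(0)$, and no later function contributes. ☐

**Lemma 6.** *The function $f$ is $C^2$ and strongly convex, and its gradient is Lipschitz continuous. At every point its Hessian has condition number at most $C_1p^4$, where $C_1$ is an absolute constant.*

**Proof of Lemma 6.** Put $\omega_j=B^{-j}\prod_{i<j}(1-\pi_i)$ and, for $j\le J$, $a_j=\nabla h_j-\nabla f_{j+1}/B$. Expanding the recursion gives

$$\nabla^2f=\sum_{j=0}^{J+1}\omega_j\pi_j\nabla^2h_j+\sum_{j=0}^{J}\omega_j\Psi_j''a_ja_j^T\succeq\Sigma I,\qquad\Sigma:=\sum_{j=0}^{J+1}\frac{\omega_j\pi_j\sigma_j}{r_j^2}.$$

Since $\sum_jB^j\omega_j\pi_j=1$, we have $B^{-J-1}/p\le\Sigma\le1$. It remains to prove $\nabla^2f\preceq Cp^4\Sigma I$. Lemma 4(i) gives this bound for the first sum.

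If $\Psi_j''\ne0$, then $\|u_j\|<20p$ by Lemma 5(i). The vector $\nabla f_{j+1}/B$ is a convex combination of the vectors $B^{-m}\nabla h_{j+m}$, $m\ge1$. Hence (7) and Lemma 4(ii) give $\|a_j\|\le Cp/r_j$.

If all $\Psi_j''$ vanish, we are done. Otherwise let $j$ be the first index with $\Psi_j''\ne0$. Each term of the sequence $\omega_i/r_i^2$ is at most half the preceding one. By (9) and $\sigma_i\ge1/p$, the second sum has norm at most

$$Cqp^3\Sigma+Cq2^{-q}p^2\omega_j/r_j^2.\tag{12}$$

The first term is at most $Cp^4\Sigma$.

For the second term, $\Psi_j''\ne0$ implies $h_j>-1$. Lemma 4(iii) and (10) then give $f_j\ge B^{-5p}/(4p^2)$. On the other hand, $\|x-\bar x\|\le21pr_j$, so Lemma 4(ii) gives $h_i+1\le Cp^2r_j^2/r_i^2$ for $i\ge j$. Iterating (10),

$$\omega_jf_j\le\sum_{i\ge j}\omega_i\pi_i(h_i+1)\le Cp^3r_j^2\Sigma.$$

Thus $\omega_j/r_j^2\le Cp^5B^{5p}\Sigma$. Since $2^{-q}B^{5p}=2^{-p}$, the second term of (12) is at most $Cp^82^{-p}\Sigma\le C\Sigma$. ☐

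**Theorem 1.** *There are absolute constants $\mu_0,C_0>0$ with the following property. For $0<\mu\le\mu_0$ and each integer $T\ge1$, there are a $C^2$ strongly convex function with Lipschitz gradient, in dimension at most $T+C\mu^{-3/2}$, and data $x_0,R$ satisfying Assumption 1, such that every sequence with $x_{k+1}\in x_0+\operatorname{span}\{g_0,\dots,g_k\}$ obeys*

$$\|x_k-x^*\|\ge\tfrac13R\exp(-C_0\mu^{3/2}k),\qquad0\le k\le T.$$

*This applies to (2) with any nonzero denominators and any step lengths, and hence to ZPRP and ZHS.*

**Proof of Theorem 1.** Take $p=\lfloor(C_1\mu^2)^{-1/4}\rfloor$, which is at least $2$ for small $\mu$. Let $J=\lceil T/p^2\rceil+p$, $n=N\le T+2p^3$, $x_0=0$ and $R=\sqrt p$. By (7) and Lemmas 1 and 6, Assumption 1 holds with $x^*=\bar x$.

If $x\in\operatorname{span}\{e_1,\dots,e_{k-1}\}$, Lemma 5(ii) gives $g(x)\in\operatorname{span}\{e_1,\dots,e_k\}$. Hence $x_k\in\operatorname{span}\{e_1,\dots,e_k\}$. For $j=\lceil k/p^2\rceil$,

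$$\|\Pi_j\bar x\|\ge\sqrt p\,r_{j+p}\ge0.35\,R\,2^{-k/p^3}.\tag{13}$$

Since $\Pi_jx_k=0$ and $p^{-3}\le C\mu^{3/2}$, the result follows. ☐

## 4. Extension to Randomized Subspace Searches

The same function defeats methods that leave the span of the gradients, use randomness, or run many line searches in parallel.

**Theorem 2.** *Let $0<\mu\le\mu_0$, let $T,Q\ge1$ be integers, and let $n$ be sufficiently large in terms of $\mu,T,Q$. For any $x_0$, any $R>0$ and any randomized $Q$-dimensional search method, there is a $C^2$ strongly convex function with Lipschitz gradient, satisfying Assumption 1, for which the output $\hat x$ after $T$ iterations obeys*

$$\|\hat x-x^*\|\ge\tfrac13R\exp(-C_0\mu^{3/2}T)$$

*with probability at least $9/10$.*

**Proof of Theorem 2.** Take $p,J$ as in Theorem 1. After translation and scaling, assume $x_0=0$ and $R=\sqrt p$. Draw the orthonormal frame $e_1,\dots,e_N$ uniformly at random.

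Consider a simulated run. Its $k$th iteration is answered with $f^{[k]}$ at points with $\|x\|\le20p$, and with $h_0+\Psi(0)$ elsewhere. If the method is undefined on these answers, let it choose the origin. Let $L_k$ be the linear span of its $k$th subspace, and let $L_{T+1}$ be the span of its output.

The space $L_k$ has dimension at most $Q+1$ and depends only on the seed and on $e_1,\dots,e_{k-1}$. Given these, each $e_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. Its projection onto $L_k$ therefore has mean square at most $(Q+1)/(n-N)$.

For large $n$, Markov's inequality shows that, with probability at least $9/10$, all these projections have norm below $\varsigma/(20p)$. On this event $L_k\cap B(0,20p)\subset O_k$ for every $k\le T+1$. By Lemma 5, the simulated and true runs then coincide.

If $\|\hat x\|>20p$, its distance from $\bar x$ exceeds $R$. Otherwise $\hat x\in O_{T+1}$, and with $j=\lceil T/p^2\rceil$,

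$$\|\hat x-\bar x\|\ge\|\Pi_j\bar x\|-\sqrt N\varsigma\ge0.99\,\|\Pi_j\bar x\|.$$

Now use (13). Averaging over frames gives one fixed frame for which the bound holds with probability at least $9/10$ over the seed. ☐

## 5. A Method That Nearly Attains the Bound

Let Assumption 1 hold and let $n\ge2$. The notation here is independent of Section 3. It suffices to find a point within $R/2$ of $x^*$, since we can then repeat.

Let $x'$ minimize $f$ on the sphere of radius $R/2$ about $x^*$, and put $\Delta=f(x')-f^*>0$. By convexity, any point with $f<f^*+\Delta$ is within $R/2$ of $x^*$. Define

$$\Lambda=\log_2\frac2\mu,\qquad M_0=\lceil\mu^{-1/4}\Lambda^{-1/2}\rceil,\qquad r=\frac{\mu M_0R}{96},\qquad\delta=\frac{\mu R}{576}.$$

The point $c=(x^*+x')/2$ lies in $\mathcal B=B(x_0,2R)$ and satisfies $f(c)\le f^*+\Delta/2$. Lemma 3, applied with $M=M_0$ and with $M=1$, and convexity give

$$\max_{B(c,r)}f\le f^*+2^{M_0^2}\Delta,\qquad f_c:=\max_{B(c,\delta)}f\le f^*+\tfrac34\Delta.\tag{14}$$

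The quantities $c,\Delta,f_c$ are used only in the analysis.

A *state* consists of numbers $\underline f<F$ with $\underline f\le f_c$, and two subsets of $\{f\le F\}$:

- a two-dimensional disc with center $b$ and radius $w\in\{R,R/2,R/4,\dots\}$;
- a segment whose endpoints differ by a vector $d$, with $0<\|d\|\le R$.

**Lemma 7.** *In $O(\mu^{-2}M_0^{-2})$ iterations, each evaluating at most four coplanar points, one finds either $x^*$ or a state with $w\|d\|\ge\mu^2R^2/C$ and $F-\underline f\le7000\mu^{-2}2^{M_0^2}\Delta$.*

**Proof of Lemma 7.** Fix orthonormal $v_1,v_2$, and let $\tilde f(x)$ be the largest of the four values $f(x\pm rv_i/2)$. Starting from $x_0$, take normalized subgradient steps for $\tilde f$ of length $r/2$, projecting onto $\mathcal B$. A zero gradient identifies $x^*$.

While $\tilde f(x)>f^*+2^{M_0^2}\Delta$, (14) shows that the unit subgradient $e$ satisfies $e^T(x-c)\ge r/2$. The step then lowers $\|x-c\|^2$ by at least $r^2/4$. After $\lceil16R^2/r^2\rceil+1$ iterations, the best iterate $b$ has $F:=\tilde f(b)\le f^*+2^{M_0^2}\Delta$.

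The square about $b$ contains a disc of admissible radius $w\in(r/6,r/3]$. Take a diameter as the segment. By (6), $f(b+s)-f^*\le2(F-f^*)$ for $\|s\|\le\mu r/12$. Hence $\|g(b)\|\le24(F-f^*)/(\mu r)$. The choice $\underline f=f(b)-3R\|g(b)\|\le f^*$ gives the stated bound. ☐

The method now works in *stages*. A stage starts with $\Gamma=(F-\underline f)/4$ and $P=\mathcal B$. After each evaluation at a point $u$, the set $P$ is intersected with

$$\{x:f(u)+g(u)^T(x-u)+\delta\|g(u)\|\le F-2\Gamma\}.\tag{15}$$

The stage ends as soon as $P$ is empty or a point with $f\le F-\Gamma/75$ is known. At $x=c$, the left side of (15) is at most $f_c$. Hence $P=\emptyset$ implies $f_c>F-2\Gamma$.

For $w\le\rho\le R$, say that $\zeta$ is *reached at scale $\rho$* if

$$f(b+\vartheta(\zeta-b))\le F-\vartheta\Gamma,\qquad\vartheta=\frac w{75\rho}.$$

By convexity, $\zeta$ is then reached at all larger scales. Reaching a point at scale $w$ ends the stage. Put $K=4800$.

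**Lemma 8.** *Given a point $a$ and $w\le\rho\le R$, a procedure of $O(1/\mu)$ iterations has one of three outcomes: the stage ends; a point of the set $P$ held at the start of the procedure is reached at scale $\rho$ (success); or $\operatorname{dist}(a,P)>K\rho$ (failure). Each iteration evaluates $O(\mu^{-1/2})$ points in one three-dimensional affine subspace. If $K\rho<\delta$, success does not occur.*

**Proof of Lemma 8.** If $K\rho<\delta$, evaluate at $a$. Unless the stage ends, (15) gives failure.

Otherwise let $z$ be the projection of $a$ onto the current $P$, and stop with failure once $\|z-a\|>K\rho$. Since $P$ shrinks, any later projection $z'$ satisfies

$$\|z'-a\|^2\ge\|z-a\|^2+\|z'-z\|^2.\tag{16}$$

An *attempt* starts from the current projection $\bar z$. Choose a unit vector $v$ parallel to the disc and orthogonal to $\bar z-b$. Start a new attempt whenever the projection moves farther than $\rho$ from $\bar z$. By (16), this happens at most $K^2$ times.

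Put

$$M=\lceil96\mu^{-1/2}\rceil,\qquad h=\frac wM,\qquad\tau=\frac w{24\rho M^2},\qquad\varphi_i=\cos\frac{\pi i}{2M},\qquad\gamma=\varphi_1.$$

An attempt maintains a pair $(\theta,\zeta)$, initially $(0,\bar z)$, such that for $|i|\le M$,

$$x_i:=\frac{b+ihv+\theta\varphi_i\zeta}{1+\theta\varphi_i}\quad\text{satisfies}\quad f(x_i)\le F-\vartheta_i\Gamma,\qquad\vartheta_i:=\frac{\theta\varphi_i}{1+\theta\varphi_i}.\tag{17}$$

For $|i|<M$, let $m_i$ be the average of $x_{i\pm1}$ with weights proportional to $1+\theta\varphi_{i\pm1}$. Since $\varphi_{i-1}+\varphi_{i+1}=2\gamma\varphi_i$, the point $m_i$ is $x_i$ with $\theta$ replaced by $\gamma\theta$. Set

$$\theta^+=\gamma\theta+\tau,\qquad\tau_i=\frac{\tau\varphi_i}{1+\theta^+\varphi_i},\qquad u_i=m_i+2\tau_i(z-m_i).$$

One iteration evaluates all the $u_i$. They lie in the affine hull of $b,b+v,\zeta,z$.

Let $z^+$ be the new projection, and suppose the attempt continues. If $\|z^+-z\|>2\mu M\rho$, leave $(\theta,\zeta)$ unchanged. By (16), this happens $O(1/\mu)$ times in total. Otherwise *accept* the iteration and replace the pair by

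$$\big(\theta^+,\ (\gamma\theta\zeta+\tau z^+)/\theta^+\big).$$

The attempt stops after $M^2$ accepted iterations, so $\theta\le w/(24\rho)\le1/24$ throughout.

We check that acceptance preserves (17). The new points are

$$x_i^+=m_i+\tau_i(z^+-m_i)=\frac{m_i+u_i}2+s_i,\qquad s_i=\tau_i(z^+-z),\qquad\|s_i\|\le\frac{\mu h}{12}.$$

Let $t(x)=v^T(x-b)$. Then $|t|\le\rho$ at $z$, at $\zeta$ and at all $x_i$. Since $|\vartheta_{i+1}-\vartheta_i|\le2\theta/M$,

$$t(x_{i+1})-t(x_i)=(1-\vartheta_{i+1})h+(\vartheta_{i+1}-\vartheta_i)(t(\zeta)-ih)\ge\tfrac34h.$$

Both weights defining $m_i$ exceed $0.48$, and $|t(u_i)-t(m_i)|\le4\tau\rho=h/(6M)$. Hence $\|x_{i\pm1}-u_i\|\ge h/2$. We may therefore apply (5) to both neighbors and average:

$$f(x_i^+)\le F-\frac{\gamma\theta\varphi_i}{1+\gamma\theta\varphi_i}\Gamma+\tau_i\,g(u_i)^T(z^+-m_i).\tag{18}$$

The stage has not ended, so (15) gives $g(u_i)^T(z^+-u_i)\le-\Gamma-\delta\|g(u_i)\|$. Moreover,

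$$z^+-u_i=(1-2\tau_i)(z^+-m_i)+2s_i,\qquad2\|s_i\|\le\delta.$$

Thus $g(u_i)^T(z^+-m_i)\le-\Gamma$, and (18) yields (17) for the new pair. The endpoints $x_{\pm M}$ do not move.

Finally, $\gamma\ge1-5/(4M^2)$. After $M^2$ accepted iterations, $\theta=\tau\sum_{j<M^2}\gamma^j\ge3\tau M^2/8$, so $\vartheta_0\ge w/(75\rho)$. By (17) with $i=0$ and convexity, $\zeta$ is reached at scale $\rho$. It is a convex combination of projections, so it lies in the initial $P$. ☐

**Lemma 9.** *In $O(\Lambda^2/\mu)$ such iterations, one can either end the stage or at least double $w\|d\|$ without changing $F$ and $\underline f$.*

**Proof of Lemma 9.** Assume that the stage does not end. We first extend Lemma 8 from a point to a line $\mathcal L$. Apply it repeatedly to the midpoint of the interval

$$\{x\in\mathcal L:\operatorname{dist}(x,P)\le K\rho\}.$$

This interval has length at most $4R+2K\rho$, and each failure at least halves it. Once it is empty or shorter than $K\rho$, we have $\operatorname{dist}(\mathcal L,P)>K\rho/2$, and we say that the line fails. Thus $O(\log(2R/\rho))$ calls give a success or a failure of the line. A line meeting $\mathcal B$ cannot fail at scale $R$.

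Begin by reaching a point at scale $R$. Given $\zeta$ reached at scale $\rho$, we have $\rho>w$, because the stage continues. Test the line $\zeta+\mathbb Rd$ at scale $\rho/2$. On success, replace $\zeta$ by the new point, halve $\rho$, and repeat.

At the first failure, keep $\zeta$ and test the same line at scales $\rho,2\rho,\dots$ until some $\zeta'$ is reached, at a scale $\rho'\le R$. All scales used are at least $\delta/(2K)$, so there are $O(\Lambda^2)$ calls to Lemma 8.

The line failed at scale $\rho'/2$, so $\operatorname{dist}(\zeta'-\zeta,\mathbb Rd)>K\rho'/4$. Both points are reached at scale $\rho'$. We obtain a segment in $\{f\le F\}$ with vector

$$d'=\frac w{75\rho'}(\zeta'-\zeta),\qquad\operatorname{dist}(d',\mathbb Rd)>16w,\qquad\|d'\|\le R.$$

If $\|d'\|>2\|d\|$, use it as the new segment. Otherwise the midpoints between the two segments form a parallelogram in $\{f\le F\}$ whose heights are at least $4w$. It contains a disc of radius $2w\le R$, which becomes the new disc. ☐

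> **Algorithm 1** Halving the distance to the minimizer
>
> **Step 0:** Obtain a state from Lemma 7, stopping if $x^*$ is found. Let $S$ be the least integer with $7000\mu^{-2}2^{M_0^2}(599/600)^S<1/4$.
>
> **Step 1:** Start a stage, and apply Lemma 9 repeatedly until the stage ends.
>
> **Step 2:** If $P$ is empty, set $\underline f:=F-2\Gamma$. Otherwise a point $x$ with $f(x)\le F-\Gamma/75$ is known. Contract the disc and the segment toward $x$ by a factor of two, and set $F:=F-\Gamma/150$.
>
> **Step 3:** After $S$ stages, return the center $b$. Until then, go back to Step 1.

**Theorem 3.** *Let Assumption 1 hold, with $n\ge2$ and $0<\epsilon<1$. Repeated use of Algorithm 1 gives a point within $\epsilon R$ of $x^*$ in*

$$O\big(\mu^{-3/2}\log(2/\mu)\log(2/\epsilon)\big)$$

*iterations of a deterministic three-dimensional search method. Each iteration evaluates $f$ and $g$ at $O(\mu^{-1/2})$ points.*

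**Proof of Theorem 3.** Step 2 produces a valid state and multiplies $F-\underline f$ by at most $599/600$. After $S$ stages, (14) gives

$$f(b)\le F<\underline f+\Delta/4\le f^*+\Delta.$$

Hence $\|b-x^*\|<R/2$.

The product $w\|d\|$ starts above $\mu^2R^2/C$ and never exceeds $R^2$. Each stage divides it by at most four. Therefore Lemma 9 is used $O(S+\Lambda)=O(M_0^2+\Lambda)$ times, and the number of iterations is

$$O\Big(\frac1{\mu^2M_0^2}+\frac{(M_0^2+\Lambda)\Lambda^2}\mu\Big)=O(\mu^{-3/2}\Lambda).$$

Run the algorithm $\lceil\log_2(1/\epsilon)\rceil$ times, restarting from its output and halving $R$ each time. ☐

## 6. Conclusions

Even when the ZHS safeguard is never used, the rate that ZPRP and ZHS have on quadratics cannot be extended to all strongly convex functions satisfying (4). Any dimension-free guarantee for the distance to the minimizer that depends only on $\mu$ requires order $\mu^{-3/2}\log(1/\epsilon)$ iterations, for small $\mu$ and $\epsilon$. For each fixed $Q\ge3$, this determines the iteration complexity of $Q$-dimensional search methods within a factor $\log(2/\mu)$.

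The lower bounds concern distance, and they leave room for better estimates that also use global curvature constants. Algorithm 1 establishes the exponent, but its constants are large and its arithmetic cost is not counted. For a single line search per iteration, the results here do not determine whether the exponent $3/2$ can be attained.
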